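# Identification of Successive Unobservable Cyber Data Attacks Without a Coherence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Successive unobservable attacks on synchrophasor data add a matrix $\bar CW^T$, with $W$ known and $\bar C$ column-sparse, to an unknown matrix of rank $r$. Gao et al. proved that such attacks can be identified, but only on fewer than $1/\mu$ buses, where $\mu$ is the mutual coherence of $W$. We remove this restriction. Our deterministic polynomial-time method applies to tall and flat $W$ and needs neither small coherence nor restricted isometry. If every $m$ columns of $W$ are stably independent and make a constant angle with the row space of the clean data, it identifies arbitrary attacks on $\Omega(m/\sqrt r)$ buses. For a random perturbation of an arbitrary $p\times2p$ matrix and a random row space, this is $\Omega(p/\sqrt r)$ buses, whereas the earlier guarantee is $O(\sqrt p)$ and can be $O(1)$. The method is stable under noise. We also show that the original convex program attains the exact identifiability threshold in the original parameters, and that it succeeds under restricted isometry.

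**Index Terms**—cyber data attacks, low-rank matrix, matrix decomposition, mutual coherence, synchrophasor measurements.

## I. Introduction

Power system operators estimate the state of the grid from measurements that an intruder may be able to alter. An intruder who knows the network can make the altered data consistent with a false state [2]. Such attacks are called unobservable [3], since no residual test at a single instant reveals them.

Gao et al. [1] showed that time series from phasor measurement units (PMUs) can reveal them. Clean PMU data are nearly low-rank, and a persistent attack on $k$ buses adds a column-sparse matrix multiplied by a known matrix $W$. The main theorem of [1] states that a convex program recovers the subspace of the clean data and the attacked channels. It requires $k<1/\mu$ and $k<1/\epsilon^2$. Here $\mu$ is the largest correlation between two columns of $W$, and $\epsilon$ is the largest correlation between a column of $W$ and the row space of the clean data.

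The first requirement is restrictive. In a grid of bounded degree it allows a bounded number of attacked buses, however large the grid is. If $W$ has $p$ rows and at least $2p$ columns, it allows at most $\sqrt{2p}$, even for data of rank one.

This paper makes three contributions. (1) We give a polynomial-time method whose guarantee does not involve $\mu$ or any upper bound on sparse eigenvalues of $W$ (Theorem 1). It can also exceed $k=1/\epsilon^2$. (2) We strengthen the guarantee of the convex program itself, and show that this program cannot match Theorem 1 (Theorem 2 and Proposition 2). (3) We bound the error of the new method under noise (Theorem 3).

Section II states the problem and reviews related work. Sections III and IV treat noiseless and noisy measurements, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation and Related Work

### A. Measurement model

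Consider $n$ buses and $p$ PMU channels observed at $t$ instants. Following [1], the operator receives
$$M=\bar L+\bar CW^T+N\in\mathbb C^{t\times p}.\tag{1}$$
The clean data $\bar L$ have rank $r$, and $\bar U$ is an orthonormal basis of their column space. The known matrix $W\in\mathbb C^{p\times n}$ has unit-norm columns. The attack $\bar C\in\mathbb C^{t\times n}$ has column support $\bar{\mathcal I}$, with $|\bar{\mathcal I}|\le k$ for a given integer $k\ge1$, and is otherwise arbitrary. The noise satisfies $\|N\|_F\le\eta$.

**Table I: Notations**

| Symbol | Meaning |
|---|---|
| $A_j,\ A_{j,:},\ A_{\mathcal T}$ | column $j$, row $j$, and the columns indexed by $\mathcal T$ |
| $A^\dagger$ | conjugate transpose |
| $\lVert A\rVert,\ \lVert A\rVert_F,\ \lVert A\rVert_*$ | spectral, Frobenius and nuclear norms |
| $\lVert A\rVert_{1,2}$ | sum of the $\ell_2$ norms of the columns |
| $\mathcal V,\ P_{\mathcal V}$ | the range of $\bar L^T$ and its orthogonal projector |
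| $\mathcal W_{\mathcal T},\ P_{\mathcal T}$ | the range of $W_{\mathcal T}$ and its orthogonal projector |
| $\Pi_{\mathcal T}$ | $I-P_{\mathcal T}$ |
| $\mathcal P_{\bar U^\perp}(A)$ | $(I-\bar U\bar U^\dagger)A$ |

### B. The identification problem

Let $N=0$. The part of an attack that lies in the column space of $\bar L$ cannot be distinguished from clean data. We therefore say that a pair $(L^*,C^*)$ with $L^*+C^*W^T=M$ *identifies the attack* if
$$\operatorname{range}(L^*)=\operatorname{range}(\bar L)\quad\text{and}\quad\mathcal P_{\bar U^\perp}(C^*)=\mathcal P_{\bar U^\perp}(\bar C).\tag{2}$$
Equivalently, $L^{*T}$ and $\bar L^T$ have the same kernel, and $(C^*-\bar C)^T$ vanishes on it.

Ref. [1] assumes that no nonzero column of $\bar CW^T$ lies in the range of $\bar L$. The attacked channels are then the column support of $\mathcal P_{\bar U^\perp}(M)$, and the other columns of $M$ are clean. Thus (2) yields everything that [1, Theorem 1] recovers.

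That theorem concerns the program
$$\min_{L,C}\ \|L\|_*+\lambda\|C\|_{1,2}\quad\text{s.t.}\quad L+CW^T=M\tag{3}$$
and the parameters
$$\epsilon=\max_j\|P_{\mathcal V}W_j\|,\qquad\mu=\max_{i\ne j}|W_i^\dagger W_j|,\qquad\sigma_k=\max_{|\mathcal T|\le k}\|(W_{\mathcal T}^\dagger W_{\mathcal T})^{-1}\|.$$
Its hypothesis $\lambda_{\min,k}\le\lambda_{\max,k}$, with the denominator of $\lambda_{\min,k}$ positive as its proof requires, implies
$$k\sigma_k\mu+\sqrt{k\sigma_k}\,\epsilon\le2/3.\tag{4}$$

### C. Connections to existing work

For $W=I$, program (3) is Outlier Pursuit [4]. The guarantees in [4]–[6] allow a fraction of adversarial columns of order about $1/r$. For $W=I$ and a *random* row space, a planted sparse vector can be found at density $1/\sqrt r$ [7], and spectral and sum-of-squares methods nearly reach the larger density $\sqrt p/r$ [8], [9]. We do not improve those average-case results. Our subject is a general $W$, and a flat $W$ cannot be inverted to reduce to $W=I$.

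Ref. [10] treats a compressed matrix with scattered nonzero entries under restricted isometry. In [11] the dictionary multiplies from the other side, so the corruption stays column-sparse. Joint sparse recovery [12] has no large low-rank term. Refs. [13], [14] design attacks that bypass (3). When $\bar L=0$, a lower sparse eigenvalue bound and bounded column norms are known to suffice for basis pursuit [15]. We know of no earlier guarantee of this kind for (1).

Our method borrows several ideas:

- Separating a weight vector from an unknown target is used in robust estimation [16]. We count iterations by the classical perceptron argument.
- Lemma 1 uses the barrier method of [17] and is a one-sided relative of the sparsification theorem in [18].
- The greedy searches adapt [19], [20]. Normalizing a sparse vector by a linear constraint comes from [7], [21].
- Test vectors are obtained by Maurey's sampling argument [22]. A similar trade-off between time and sparsity is known for sparse PCA [23].

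## III. Attack Identification without Noise

### A. Identification method and guarantee

Fix an integer $m\le n$. Let $\sigma\ge\sigma_m$, $\nu\in(0,1]$ and $\tilde r\ge0$ be finite numbers such that
$$\|P_{\mathcal T}P_{\mathcal V}\|^2\le1-\nu\quad\text{and}\quad\|P_{\mathcal T}P_{\mathcal V}\|_F^2\le\tilde r\qquad\text{for all }|\mathcal T|\le m.\tag{5}$$
Note that $\sigma\ge1$. The number $\nu$ is a lower bound on the squared sine of the smallest angle between $\mathcal V$ and $\mathcal W_{\mathcal T}$. Since $P_{\mathcal T}\preceq\sigma_mW_{\mathcal T}W_{\mathcal T}^\dagger$, one may always take
$$\tilde r=\min\{r,\ m\sigma_m\epsilon^2\}.\tag{6}$$
For an integer $\ell\ge1$, which controls the running time, define
$$\gamma=\sqrt{1+\tilde r/\ell},\qquad h=\lceil16k\sigma\gamma/\nu\rceil.$$

**Method 1.** *Input:* $M,W,k,\ell,\sigma,\nu,\tilde r$. Set $w=0\in\mathbb R^n$ and repeat the following steps.

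1. *Rounding.* Use Lemma 1 below to find a set $\mathcal S$ of at most $\lceil8k\sigma\rceil$ buses with
$$\Big\|\sum_jw_j\Pi_{\mathcal S}W_jW_j^\dagger\Pi_{\mathcal S}\Big\|\le\frac1{4\sigma}.\tag{7}$$
Let $\mathcal R$ be the range of $\Pi_{\mathcal S}M^T$, and let $R$ be its orthogonal projector.

2. *Joint search.* Set $\mathcal F_0=\mathcal S$. For $0\le i<h$, let $g_i=\max_j\|R\Pi_{\mathcal F_i}W_j\|^2$, and add a maximizing $j$ to $\mathcal F_i$ to form $\mathcal F_{i+1}$. Let $(g,\mathcal F)$ be a pair $(g_i,\mathcal F_i)$ with smallest $g_i$. If $\nu hg>16\tilde r$, set $Y=P_{\mathcal F}R$ and go to Step 4.

3. *Directional search.* Put $q_j=R\Pi_{\mathcal F}W_j$. A *test vector* is a nonzero sum of $\ell$ terms $\omega q_j$, with $\omega\in\{\pm1,\pm\mathrm i\}$ and repetitions allowed, scaled to unit norm. For each test vector $q$, start from $\mathcal G_0=\mathcal F$ and let $e_i$ be the shortest vector of
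$$\mathcal A_i=\{\Pi_{\mathcal G_i}y:\ y\in\mathcal R,\ q^\dagger y=1\}.$$
For $0\le i<h$, add to $\mathcal G_i$ an index maximizing $|W_j^\dagger e_i|$ to form $\mathcal G_{i+1}$. Then, for $\mathcal G=\mathcal F$ and for each final set $\mathcal G=\mathcal G_h$, look for $y\in\mathcal R$ with
$$2\|\Pi_{\mathcal G}y\|^2<\nu\|y\|^2.\tag{8}$$
If one exists, set $Y=y$ and go to Step 4. Otherwise stop.

4. *Update.* Let $d_j=\|W_j^\dagger Y\|^2/\|Y\|_F^2$. Replace $w$ by the Euclidean projection of $w+d/(4\sigma n)$ onto $\{w\ge0:\sum_jw_j\le k\}$.

*Return* $L^*=(\Pi_{\mathcal S}M^T)^T$ and the matrix $C^*$ with column support in $\mathcal S$ that satisfies $C^*W^T=M-L^*$.

**Theorem 1.** *Suppose $N=0$, (5) holds, and*
$$k\le\frac{\nu\,m}{44\,\sigma\sqrt{1+\tilde r/\ell}}.\tag{9}$$
*Then Method 1 stops after $(4n)^\ell\operatorname{poly}(t,p,n)$ arithmetic operations, and its output identifies the attack. Moreover,*
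$$\sqrt\nu\,\|\bar L^Tz\|\le\|L^{*T}z\|\le\frac{17\sqrt\gamma}{\nu}\|\bar L^Tz\|\qquad\text{for all }z\in\mathbb C^t.\tag{10}$$

If $m\sigma_m\epsilon^2\le1/2$, then (6) allows $\tilde r=\nu=1/2$. Taking $\ell=1$ gives a statement in the parameters of [1], with $\mu$ absent.

**Corollary 1.** *If $m\sigma_m\epsilon^2\le1/2$, every attack on $k\le m/(108\sigma_m)$ buses can be identified in polynomial time.*

### B. Discussion of $m$ and $k$

Some form of (5) is necessary when $t>r$. Suppose $v=W(x_1+x_2)\in\mathcal V$, where $x_1\ne0$ and $x_2$ are $k$-sparse with disjoint supports. For a unit vector $u$ orthogonal to $\bar U$,
$$\bar L+u(Wx_1)^T=(\bar L+uv^T)-u(Wx_2)^T.$$
These two decompositions have the same $\mathcal V$, and no output satisfies (2) for both. So every method needs $\sigma_m<\infty$ and $\nu>0$ at $m=2k$. With $\ell\ge\tilde r$, Theorem 1 asks for the same properties at $m=\lceil63k\sigma/\nu\rceil$.

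Consider first a grid of bounded degree in which every bus hosts a PMU or is adjacent to one, and each PMU measures its bus voltage and all incident currents. Assume that the line impedances are bounded above and below in magnitude and that the shunt admittances are bounded. Each voltage is then a bounded combination of at most two channels, each channel is used for boundedly many buses, and the unnormalized columns of $W$ have bounded norm. Hence $\sigma_n=O(1)$.

For column-incoherent data, [1] shows that $\epsilon^2=O(r/n)$, but its coherence condition stops at $k=O(1)$ on such grids. Corollary 1 gives $k=\Omega(n/r)$. Here $W$ is tall, so one could also invert it and apply [4], as noted in [1]. The next example has no such shortcut.

**Proposition 1.** *Let $2p\le n\le e^{cp}$ for a small absolute constant $c$, and let $1\le r\le p/4$. Let $W$ be obtained by normalizing the columns of $W^0+G$. Here $W^0$ is any real matrix with column norms at most one, and $G$ has independent $\mathcal N(0,1/p)$ entries. Let $\mathcal V$ be the range of an independent $p\times r$ standard Gaussian matrix. With probability at least $1-8e^{-p/400}$, one may take $\sigma=8$, $\nu=1/17$, $\tilde r=r$ and $m=\Theta(p/\log(en/p))$. Hence (9), with $\ell=1$, allows*
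$$k=\Omega\Big(\frac p{\sqrt r\,\log(en/p)}\Big).$$

The case $W^0=0$ is the synthetic model of [1]. For any $W$ with $n\ge2p$, the Welch bound $\mu^2\ge(n-p)/(p(n-1))$ and (4) force $k<\sqrt{2p}$. If all columns of $W^0$ equal one unit vector, then $\mu\ge1/2-o(1)$ and (4) forces $k=O(1)$.

**Table II: Number of attacked buses covered**

| Setting | Theorem 1 of [1] | Method 1, $\ell=1$ |
|---|---|---|
| Bounded-degree grid | $O(1)$ | $\Omega(n/r)$ |
| $n=2p$, $W^0=0$ | $O(\min\{\sqrt p,\ p/r\})$ | $\Omega(p/\sqrt r)$ |
| $n=2p$, equal unit columns in $W^0$ | $O(1)$ | $\Omega(p/\sqrt r)$ |

We do not prove that the factor $\sqrt r$ is optimal for polynomial time. A smaller power of $r$ would, however, find planted sparse vectors in a regime where [8] gives evidence of hardness, namely $W=I$ and $r$ nearly proportional to $p$.

### C. Proof sketch of Theorem 1

The vector $w$ is a fractional guess of the attacked set. Rounding removes every direction in which the guessed buses have much energy. The searches then look for a remaining direction in which the attacked buses have much energy. Such a direction shows how to improve the guess.

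By (9), every set formed by the method, together with $\bar{\mathcal I}$, has size at most
$$\lceil8k\sigma\rceil+2h+k\le44k\sigma\gamma/\nu\le m.$$
So (5) applies to all these sets. Lemmas 2–4 assume the hypotheses of Theorem 1.

**Lemma 1.** *Let $w\ge0$, $\sum_jw_j\le k$ and $K=\sum_jw_jW_jW_j^\dagger$. For any integer $s\ge1$, one can find in $s$ greedy steps a set $\mathcal S$ with $|\mathcal S|\le s$ and $\|\Pi_{\mathcal S}K\Pi_{\mathcal S}\|\le2k/s$.*

**Lemma 2.** *Every $Y$ passed to Step 4 satisfies*
$$Y\ne0,\qquad P_{\mathcal S}Y=0,\qquad\|P_{\mathcal S\cup\bar{\mathcal I}}Y\|_F^2\ge\tfrac12\|Y\|_F^2.\tag{11}$$

**Lemma 3.** *Step 4 is executed at most $16k\sigma^2n$ times.*

**Lemma 4.** *When the method stops, (10) holds.*

By Lemma 3 and (9), there are at most $n^3$ rounds. Each has at most $(4n)^\ell$ test vectors, and each test vector costs $O(h)$ least-squares problems. Condition (8) is a semidefiniteness test for a Hermitian form on $\mathcal R$. This gives the running time.

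By (10), $L^{*T}$ and $\bar L^T$ have the same kernel. For $z$ in it, $W(C^*-\bar C)^Tz=(\bar L-L^*)^Tz=0$. The vector $(C^*-\bar C)^Tz$ is $m$-sparse and $\sigma_m$ is finite, so it is zero. This proves Theorem 1 from the four lemmas.

### D. Guarantees and limits of the convex program

Because of its constant, (9) does not cover every small instance allowed by (4). Part (a) below covers all of them. Let $\delta_{2k}=\max_{|\mathcal T|\le2k}\|W_{\mathcal T}^\dagger W_{\mathcal T}-I\|$ be the restricted isometry constant.

**Theorem 2.** *Let $N=0$. Every minimizer of (3) identifies the attack in each of the following cases.*

*(a) $k\sigma_k(\mu+2\epsilon^2)<1$ and, with $b=1/(k\sigma_k)$, $\lambda>0$ lies in the nonempty range*
$$\epsilon^2+\frac{(\mu+\epsilon^2)^2}{b-\epsilon^2}<\lambda^2<b.$$
*In this case the column support of $C^*$ is also contained in $\bar{\mathcal I}$.*

*(b) $\delta:=\delta_{2k}+2k\epsilon^2<1/\sqrt2$ and*
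$$\frac{1+\sqrt2\,\delta}{1-\sqrt2\,\delta}\,\epsilon<\lambda<\frac1{\sqrt{2k\sigma_{2k}}}.$$

Condition (4) implies $k\sigma_k(\mu+2\epsilon^2)\le8/9$, so (a) has a weaker hypothesis than [1, Theorem 1]. The range in (b) is nonempty whenever $\delta_{2k}$ is bounded below $1/\sqrt2$ and $k\epsilon^2$ is a small enough constant. The value $1/\sqrt2$ is also the sharp threshold for basis pursuit [24]. The proof of (b) counts false alarms, as [25] does for the Lasso.

**Proposition 2.** *(a) For every $k\ge1$ and $0\le\mu<1/(2k-1)$, there are two instances with $k\sigma_k(\mu+2\epsilon^2)=1$ that have the same $M$ and $W$ but different column spaces of $\bar L$.*

*(b) Suppose $t>r\ge1$ and $\mathcal V\subseteq\operatorname{range}(W)$. Let $s_W$ be the smallest nonzero singular value of $W$. If $n/(rs_W^2)<k\le n$, there is an attack on $k$ buses that no minimizer of (3) identifies, for any $\lambda>0$.*

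By (a), no method improves the threshold in Theorem 2(a). For the Gaussian model with $W^0=0$, we have $s_W^2=\Omega(n/p)$ with high probability. So (b) limits the convex program to $k=O(p/r)$ there.

## IV. Attack Identification with Noise

Theorem 1 does not require $\bar L$ to have low rank. We can therefore absorb the noise into the clean part, after appending $t$ artificial channels that cannot be attacked.

Let $\eta>0$. Run Method 1 on $[M\ \ \eta I_t]$, with $t$ zero rows appended to $W$ and with $(\nu,\tilde r)$ replaced by $(\nu/2,\,3\tilde r+3)$. From the final set $\mathcal S$, form $L^*$ and $C^*$ as before, using the original $M$ and $W$. Put
$$\gamma'=\sqrt{1+3(\tilde r+1)/\ell},\qquad\eta'=50\sqrt{\gamma'}\,\eta/\nu.$$

**Theorem 3.** *Suppose (5) holds, $\|N\|_F\le\eta$, and $k\le\nu m/(88\sigma\gamma')$. Then*
$$\|\mathcal P_{\bar U^\perp}(L^*)\|\le\eta',\qquad\|\mathcal P_{\bar U^\perp}(C^*-\bar C)\|\le\sqrt\sigma\,\eta'.$$
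*Let $s_r$ be the $r$th singular value of $\bar L$, and let $U^*$ hold the $r$ leading left singular vectors of $L^*$. If $\sqrt\nu\,s_r>\eta$, then*
$$\|U^*U^{*\dagger}-\bar U\bar U^\dagger\|\le\frac{\eta'}{\sqrt\nu\,s_r-\eta}.$$

These bounds do not depend on the magnitude of the attack.

## V. Conclusion

Successive unobservable attacks can be identified in polynomial time without a coherence condition on $W$. It suffices that small sets of columns are stably independent of each other and of the clean row space. Our results assume complete data, exact arithmetic and known bounds $\sigma,\nu,\tilde r$. We have not optimized the constants or tested the method numerically. Its extension to missing measurements remains open.

## References

[1] P. Gao, M. Wang, J. H. Chow, S. G. Ghiocel, B. Fardanesh, G. Stefopoulos, and M. P. Razanousky, "Identification of successive 'unobservable' cyber data attacks in power systems through matrix decomposition," arXiv:1607.04776, 2016.

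[2] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *ACM Trans. Inf. Syst. Secur.*, 2011.

[3] O. Kosut, L. Jia, R. J. Thomas, and L. Tong, "Malicious data attacks on smart grid state estimation: Attack strategies and countermeasures," *IEEE SmartGridComm*, 2010.

[4] H. Xu, C. Caramanis, and S. Sanghavi, "Robust PCA via outlier pursuit," *IEEE Trans. Inf. Theory*, 2012.

[5] Y. Cherapanamjeri, P. Jain, and P. Netrapalli, "Thresholding based efficient outlier robust PCA," arXiv:1702.05571.

[6] T. Maunu and G. Lerman, "Robust subspace recovery with adversarial outliers," arXiv:1904.03275.

[7] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," *Inf. Inference*, 2014.

[8] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[9] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, "SoS certificates for sparse singular values and their applications," arXiv:2412.21203.

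[10] M. Mardani, G. Mateos, and G. B. Giannakis, "Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies," *IEEE Trans. Inf. Theory*, 2013.

[11] S. Rambhatla, X. Li, J. Ren, and J. Haupt, "A dictionary-based generalization of robust PCA with applications to target localization in hyperspectral imaging," arXiv:1902.08304.

[12] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[13] J. Zhang, Z. Chu, L. Sankar, and O. Kosut, "False data injection attacks on phasor measurements that bypass low-rank decomposition," arXiv:1705.02038.

[14] Z. Chu, J. Zhang, O. Kosut, and L. Sankar, "Unobservable false data injection attacks against PMUs: Feasible conditions and multiplicative attacks," arXiv:1806.05057.

[15] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, 2017.

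[16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," *FOCS*, 2016.

[17] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[18] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," *ICALP*, 2016.

[19] J. A. Tropp, A. C. Gilbert, and M. J. Strauss, "Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit," *Signal Process.*, 2006.

[20] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, 2008.

[21] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

[22] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

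[23] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," *Found. Comput. Math.*, 2024.

[24] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, 2014.

[25] C.-H. Zhang and J. Huang, "The sparsity and bias of the Lasso selection in high-dimensional linear regression," *Ann. Statist.*, 2008.

[26] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

## Appendix

We use four elementary facts. Let $\mathcal S\subseteq\mathcal T$ with $|\mathcal T|\le m$.

**(F1)** If $v\in\mathcal V$ and $y\in v+\mathcal W_{\mathcal T}$, then $\|y\|^2\ge\|\Pi_{\mathcal T}v\|^2\ge\nu\|v\|^2$, by (5).

**(F2)** If $x$ is supported on $\mathcal T\setminus\mathcal S$, then $\|x\|^2\le\sigma\|\Pi_{\mathcal S}Wx\|^2$. Indeed, $\Pi_{\mathcal S}Wx=W(x+x')$ for some $x'$ supported on $\mathcal S$.

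**(F3)** For any matrix $Y$ with $p$ rows,
$$\|(P_{\mathcal T}-P_{\mathcal S})Y\|_F^2\le\sigma\sum_{j\in\mathcal T\setminus\mathcal S}\|W_j^\dagger\Pi_{\mathcal S}Y\|^2.$$
Indeed, with $A=\Pi_{\mathcal S}W_{\mathcal T\setminus\mathcal S}$, (F2) gives $P_{\mathcal T}-P_{\mathcal S}=A(A^\dagger A)^{-1}A^\dagger\preceq\sigma AA^\dagger$.

**(F4)** Use the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^\dagger B)$. If $B\ne0$ and $\|A-B\|_F\le\delta\|B\|_F$ with $\delta<1$, then $A\ne0$ and the angle between $A$ and $B$ is at most $\arcsin\delta$.

### A. Proof of Lemma 1

Write $K_{\mathcal S}=\Pi_{\mathcal S}K\Pi_{\mathcal S}$. Starting from $\mathcal S=\emptyset$ and $\theta=0$, each step adds one bus and raises $\theta$ by $1/(2k)$, while preserving
$$I-\theta K_{\mathcal S}\succ0,\qquad\operatorname{tr}\big(K_{\mathcal S}(I-\theta K_{\mathcal S})^{-1}\big)\le k.\tag{12}$$
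This holds initially because $\operatorname{tr}K\le k$. After $s$ steps its first part proves the lemma. If $K_{\mathcal S}=0$ earlier, we stop.

Suppose (12) holds, and put $\theta'=\theta+1/(2k)$. Let $\kappa_i$ be the eigenvalues of $K_{\mathcal S}$, and let $\phi_i=\kappa_i/(1-\theta\kappa_i)\le k$. Then
$$1-\theta'\kappa_i=(1-\theta\kappa_i)\big(1-\phi_i/(2k)\big)>0.$$
Hence $H=(I-\theta'K_{\mathcal S})^{-1}\succ0$, and the numbers $\phi_i'=\kappa_i/(1-\theta'\kappa_i)$ satisfy
$$\phi_i'\le2\phi_i,\qquad\phi_i'-\phi_i=\frac{\phi_i\phi_i'}{2k}\le\frac{\phi_i'^2}{2k}.$$
With $a_j=\Pi_{\mathcal S}W_j$,
$$\sum_jw_j\,a_j^\dagger HK_{\mathcal S}Ha_j=\sum_i\phi_i'^2,\qquad\sum_jw_j\,a_j^\dagger Ha_j=\sum_i\phi_i'\le2k.$$
So some $a=a_j\ne0$ has
$$\Delta:=\frac{a^\dagger HK_{\mathcal S}Ha}{a^\dagger Ha}\ge\frac1{2k}\sum_i\phi_i'^2.$$

Add this $j$ to $\mathcal S$, which compresses $K_{\mathcal S}$ to $a^\perp$. The compression of $H^{-1}$ to $a^\perp$ is positive definite, so the first part of (12) holds at $\theta'$. Its inverse on $a^\perp$ is $H-Haa^\dagger H/(a^\dagger Ha)$, a Hermitian matrix that annihilates $a$. The new trace in (12) is therefore $\sum_i\phi_i'-\Delta\le\sum_i\phi_i\le k$. ∎

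### B. Proof of Lemma 2

We have $\mathcal R\subseteq\mathcal V+\mathcal W_{\mathcal S\cup\bar{\mathcal I}}$ and $P_{\mathcal S}R=0$. Since $\mathcal S\subseteq\mathcal F$, both searches give $P_{\mathcal S}Y=0$.

*Joint search.* Write $R=E+B$, where the columns of $E$ lie in $\mathcal V$ and those of $B$ lie in $\mathcal W_{\mathcal S\cup\bar{\mathcal I}}$. By (F1), $\nu\|Ez\|^2\le\|Rz\|^2$ for all $z$, so $\|E\|^2\le1/\nu$. Thus, for $|\mathcal T|\le m$,
$$\|P_{\mathcal T}E\|_F\le\sqrt{\tilde r/\nu}<\tfrac14\sqrt{hg}.\tag{13}$$
Adding the maximizer $j$ to $\mathcal F_i$ increases $\|P_{\mathcal F_i}R\|_F^2$ by $g_i/\|\Pi_{\mathcal F_i}W_j\|^2\ge g$. Hence $\|P_{\mathcal F_h}R\|_F\ge\sqrt{hg}$, and (13) gives $\|B\|_F\ge\frac34\sqrt{hg}$.

Now take $\mathcal T=\mathcal F\cup\bar{\mathcal I}$. Since $P_{\mathcal T}R=P_{\mathcal T}E+B$,
$$Y-B=P_{\mathcal T}E-(P_{\mathcal T}-P_{\mathcal F})R.$$
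By (13), (F3) and $h\ge16k\sigma$,
$$\|Y-B\|_F\le\tfrac14\sqrt{hg}+\sqrt{k\sigma g}\le\tfrac12\sqrt{hg}\le\tfrac23\|B\|_F.$$
By (F4), $Y\ne0$ and
$$\|P_{\mathcal S\cup\bar{\mathcal I}}Y\|_F\ge\langle Y,B\rangle/\|B\|_F\ge\sqrt{5/9}\,\|Y\|_F.$$

*Directional search.* Choose $v\in\mathcal V$ with $y\in v+\mathcal W_{\mathcal S\cup\bar{\mathcal I}}$. Then $\Pi_{\mathcal G}y\in v+\mathcal W_{\mathcal G\cup\bar{\mathcal I}}$, so (F1) and (8) give $\|v\|^2<\|y\|^2/2$. Since $\|\Pi_{\mathcal S\cup\bar{\mathcal I}}y\|\le\|v\|$, (11) follows. ∎

### C. Proof of Lemma 3

Let $\bar w$ be the indicator vector of $\bar{\mathcal I}$. By (11) and (F3), $\langle d,\bar w\rangle\ge1/(2\sigma)$. By (7) and $\Pi_{\mathcal S}Y=Y$, we have $\langle d,w\rangle\le1/(4\sigma)$. Also $\|d\|^2\le n$, because $0\le d_j\le1$.

The convex set in Step 4 contains $\bar w$, so the projection does not increase the distance to $\bar w$. The updated vector $w^+$ therefore satisfies
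$$\|w^+-\bar w\|^2\le\|w-\bar w\|^2-\frac{\langle d,\bar w-w\rangle}{2\sigma n}+\frac{\|d\|^2}{16\sigma^2n^2}\le\|w-\bar w\|^2-\frac1{16\sigma^2n}.$$
The squared distance is initially at most $k$. ∎

### D. Proof of Lemma 4

Fix $z$, and put $v=\bar L^Tz$ and $y=L^{*T}z\in\mathcal R$. Since $y\in v+\mathcal W_{\mathcal S\cup\bar{\mathcal I}}$, (F1) gives the lower bound in (10).

Let $x$ be $\bar C^Tz$ with its entries in $\mathcal F$ set to zero. Put $f=\Pi_{\mathcal F}Wx$ and $a=\|f\|$. By construction and (F2),
$$y-v-Wx\in\mathcal W_{\mathcal F},\qquad\|x\|_1\le\sqrt{k\sigma}\,a.\tag{14}$$
It suffices to prove
$$a\le11\sqrt{\gamma/\nu}\,\|v\|.\tag{15}$$
Indeed, (8) has no solution for $\mathcal G=\mathcal F$, so (15) gives
$$\|y\|\le\sqrt{2/\nu}\,\|\Pi_{\mathcal F}y\|\le\sqrt{2/\nu}\,(a+\|v\|)\le17\sqrt\gamma\,\|v\|/\nu.$$
Suppose that (15) fails. In particular, $a>\|v\|$.

*Step 1: some test vector is correlated with $y$.* We have $Rf=\sum_jx_jq_j$. Splitting each $x_j$ into real and imaginary parts gives $Rf=\Lambda\,\mathbb E\xi$, where $0<\Lambda\le\sqrt2\|x\|_1$ and $\xi$ is a random vector of the form $\omega q_j$. Step 2 of the method did not pass to Step 4, so
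$$\|\xi\|^2\le g\le\frac{16\tilde r}{\nu h}\le\frac{\tilde r}{k\sigma\gamma}.$$
Let $\hat q$ be $\Lambda$ times the mean of $\ell$ independent copies of $\xi$. Then
$$\mathbb E\|\hat q\|^2\le\|Rf\|^2+\frac{\Lambda^2g}\ell\le a^2\Big(1+\frac{2\tilde r}{\gamma\ell}\Big)\le3\gamma a^2.$$
By (14), $\mathbb E\,y^\dagger\hat q=y^\dagger f=v^\dagger f+a^2$. Thus $\mathbb E|y^\dagger\hat q|^2\ge a^2(a-\|v\|)^2>0$. Comparing the two expectations yields a nonzero outcome of $\hat q$, and hence a test vector $q$, with
$$|q^\dagger y|\ge\frac{a-\|v\|}{\sqrt{3\gamma}}.\tag{16}$$

*Step 2: the search for this $q$ succeeds.* Put $\beta_i=\max_j|W_j^\dagger e_i|$. Since $\Pi_{\mathcal G_{i+1}}e_i\in\mathcal A_{i+1}$ and $W$ has unit-norm columns,
$$\|e_{i+1}\|^2\le\|e_i\|^2-\beta_i^2.\tag{17}$$
Any $y'$ with $q^\dagger y'=1$ has norm at least one, and (8) has no solution for $\mathcal G_h$. Therefore $\|e_i\|^2\ge\|e_h\|^2\ge\nu/2$ for all $i\le h$.

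The affine set $\mathcal A_i$ contains $\Pi_{\mathcal G_i}y/(q^\dagger y)$. Its shortest vector satisfies $e_i^\dagger e=\|e_i\|^2$ for every $e\in\mathcal A_i$, and $e_i\perp\mathcal W_{\mathcal G_i}\supseteq\mathcal W_{\mathcal F}$. So (14) gives
$$|q^\dagger y|\,\|e_i\|^2=|e_i^\dagger(v+Wx)|\le\sqrt{2/\nu}\,\|v\|\,\|e_i\|^2+\sqrt{k\sigma}\,a\,\beta_i.$$
The failure of (15) implies $(1+\sqrt{6\gamma/\nu})\|v\|\le a/3$. Together with (16), this gives
$$\beta_i\ge\frac{2\|e_i\|^2}{3\sqrt{3\gamma k\sigma}}.$$
Put $\zeta=4/(27\gamma k\sigma)$. By (17), $\|e_{i+1}\|^2\le\|e_i\|^2(1-\zeta\|e_i\|^2)$, and so $\|e_{i+1}\|^{-2}\ge\|e_i\|^{-2}+\zeta$. Hence
$$\|e_h\|^{-2}\ge h\zeta\ge\frac{64}{27\nu}>\frac2\nu,$$
a contradiction. ∎

### E. Proof of Theorem 2

Put $X=C^T$, $\bar X=\bar C^T$ and $A=M^T-WX$. Program (3) minimizes
$$J(X)=\|A\|_*+\lambda\sum_j\|X_{j,:}\|.$$
At a minimizer, some subgradient $Q$ of the nuclear norm at $A$ satisfies $\|W_j^\dagger Q\|\le\lambda$ for all $j$. If $A=U_A\Sigma_AV_A^\dagger$ is a compact SVD, then $QV_A=U_A$. So the projector $P_A$ onto the range of $A$ satisfies
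$$\|P_AW_j\|\le\lambda\quad\text{for all }j.\tag{18}$$

*Step 1: sparse minimizers identify the attack.* Suppose that a minimizer $X$ and $\bar X$ have their nonzero rows in a common set $\mathcal T$ of size at most $m'$, and that $\epsilon<\lambda<(m'\sigma_{m'})^{-1/2}$. Every nonzero $x$ supported on $\mathcal T$ has $\|Wx\|>\lambda\|x\|_1$. Both $\|P_{\mathcal V}Wx\|$ and $\|P_AWx\|$ are at most $\lambda\|x\|_1$. Hence $Wx$ lies neither in $\mathcal V$ nor in the range of $A$.

Now $A-\bar L^T=W(\bar X-X)$. If $z$ is in the kernel of $A$ or of $\bar L^T$, it follows that $(\bar X-X)z=0$, and so $z$ is in both kernels. This is (2).

*Step 2: case (a).* Let $\lambda_0^2$ be the lower end of the stated range. Then $\lambda_0^2<b$, because $\mu+\epsilon^2<b-\epsilon^2$.

Let $P$ be the projector onto $\mathcal V+\mathcal W_{\bar{\mathcal I}}$. A unit vector of this space has the form $y=v+(I-P_{\mathcal V})Wx$, with $v\in\mathcal V$ and $x$ supported on $\bar{\mathcal I}$. For $j\notin\bar{\mathcal I}$,
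$$1\ge\|v\|^2+(b-\epsilon^2)\|x\|_1^2,\qquad|W_j^\dagger y|\le\epsilon\|v\|+(\mu+\epsilon^2)\|x\|_1.$$
Cauchy–Schwarz gives $\|PW_j\|\le\lambda_0$.

Let $X'$ be $X$ with its rows outside $\bar{\mathcal I}$ set to zero. Since $PM^T=M^T$,
$$M^T-WX'=PA+\sum_{j\notin\bar{\mathcal I}}PW_jX_{j,:}.$$
Therefore $J(X')\le J(X)-(\lambda-\lambda_0)\sum_{j\notin\bar{\mathcal I}}\|X_{j,:}\|$. Every minimizer is thus supported on $\bar{\mathcal I}$, and Step 1 applies with $m'=k$.

*Step 3: case (b), smoothed.* For $\tau>0$, replace $\|A\|_*$ in $J$ by $\operatorname{tr}(A^\dagger A+\tau^2I)^{1/2}$. Its gradient is $Q=AS$, where $S=(A^\dagger A+\tau^2I)^{-1/2}\succ0$, and $\|Q\|\le1$.

Minimize the smoothed objective over the closed set of $X$ with at most $k$ nonzero rows outside $\bar{\mathcal I}$. A minimizer exists by coercivity. Let $\mathcal N$ index its nonzero rows outside $\bar{\mathcal I}$. Varying one row at a time shows that:

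- $W_j^\dagger Q=\lambda X_{j,:}/\|X_{j,:}\|$ for every nonzero row;
- $\|W_j^\dagger Q\|\le\lambda$ for $j\in\bar{\mathcal I}$, and for all $j$ if $|\mathcal N|<k$.

Let $\mathcal N'\supseteq\mathcal N$ be any set of $k$ indices outside $\bar{\mathcal I}$ on which $\|W_j^\dagger Q\|\le\lambda$. We claim that
$$\|W_{\mathcal N'}^\dagger Q\|_F\le\sqrt k\,\lambda_1,\qquad\lambda_1:=\epsilon+\sqrt2\,\delta(\lambda+\epsilon)<\lambda.\tag{19}$$
Put $\mathcal T=\bar{\mathcal I}\cup\mathcal N'$, and let $Z$ consist of the rows of $(\bar X-X)S$ in $\mathcal T$. Then
$$H:=W_{\mathcal T}^\dagger(I-P_{\mathcal V})Q=W_{\mathcal T}^\dagger(I-P_{\mathcal V})W_{\mathcal T}Z.$$
The first expression gives $\|H\|_F\le\sqrt{2k}(\lambda+\epsilon)$, and the second gives $\|H-Z\|_F\le\delta\|Z\|_F$. By (F4), or trivially if $Z=0$, some $c\ge0$ satisfies $\|H-cZ\|_F\le\delta\|H\|_F$.

For $j\in\mathcal N'$ we have $Z_{j,:}=-X_{j,:}S$, and so $\langle W_j^\dagger Q,Z_{j,:}\rangle\le0$. Consequently
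$$\|W_{\mathcal N'}^\dagger Q\|_F\le\|W_{\mathcal N'}^\dagger Q-cZ_{\mathcal N',:}\|_F\le\|W_{\mathcal N'}^\dagger P_{\mathcal V}Q\|_F+\|H-cZ\|_F\le\sqrt k\,\lambda_1.$$
This proves (19). If $|\mathcal N|=k$, the choice $\mathcal N'=\mathcal N$ contradicts (19). Hence $|\mathcal N|<k$, and $\|W_j^\dagger Q\|\le\lambda$ for all $j$.

*Step 4: case (b), limit.* The matrices $X$ and $Q$ stay bounded as $\tau\to0$. Pass to a subsequence on which $\mathcal N$ is fixed and $(X,A,Q)\to(X^0,A^0,Q^0)$. Since $\|A\|_*-t\tau\le\langle Q,A\rangle\le\|A\|_*$, the row conditions give $J(X^0)=\langle Q^0,M^T\rangle$. For every $X$,
$$J(X)\ge\langle Q^0,M^T\rangle+\sum_j\big(\lambda-\|W_j^\dagger Q^0\|\big)\|X_{j,:}\|,$$
and each summand is nonnegative. So every minimizer of $J$ is supported on $\mathcal E=\{j:\|W_j^\dagger Q^0\|=\lambda\}$, which contains $\mathcal N$.

If $|\mathcal E\setminus\bar{\mathcal I}|\ge k$, we could choose $\mathcal N'$ inside $\mathcal E\setminus\bar{\mathcal I}$ and contradict (19) in the limit. Hence $|\mathcal E\cup\bar{\mathcal I}|<2k$, and Step 1 applies with $m'=2k$. ∎

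### F. Proof of Proposition 1

By [26], the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt a\pm(\sqrt b+u)$ with probability at least $1-2e^{-u^2/2}$. Take $u=\sqrt p/10$. Let $m$ be the largest integer with $m\le p/100$ and $m\log(en/m)\le p/400$. Then $m=\Theta(p/\log(en/p))$.

Fix $\mathcal T$ with $|\mathcal T|=m$. Project onto a $(p-m)$-dimensional subspace orthogonal to the columns of $W^0_{\mathcal T}$. This shows that the smallest singular value of $(W^0+G)_{\mathcal T}$ is at least $0.79$. Also $\|G_{\mathcal T}\|\le1.2$, so its columns have norm at most $2.2$. Thus $\|(W_{\mathcal T}^\dagger W_{\mathcal T})^{-1}\|\le(2.2/0.79)^2<8$.

Let $B$ be the Gaussian matrix that spans $\mathcal V$, and condition on $W$. The smallest singular value of $\Pi_{\mathcal T}B$ is at least $0.39\sqrt p$, and $\|B\|\le1.6\sqrt p$. So $\|\Pi_{\mathcal T}v\|^2\ge\|v\|^2/17$ on $\mathcal V$.

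These four estimates fail with total probability at most $8e^{-p/200}$. A union bound over the $\binom nm\le e^{p/400}$ sets completes the proof. ∎

### G. Proof of Proposition 2

(a) Take $n=p=2k$ and a real $W$ with $W^TW=(1+\mu)I-\mu\mathbf 1\mathbf 1^T$. Let $\mathcal V$ be spanned by $v=W\mathbf 1$. Then
$$\sigma_k=\frac1{1-(k-1)\mu},\qquad\epsilon^2=\frac{1-(2k-1)\mu}{2k},$$
so $k\sigma_k(\mu+2\epsilon^2)=1$. Let $x_1,x_2$ be the indicators of the two halves of the buses, and let $u_1,u_2$ be linearly independent. The two instances are
$$u_1v^T+(u_2-u_1)x_2^TW^T=u_2v^T+(u_1-u_2)x_1^TW^T.$$

(b) Averaging over signs gives a vector $x$ with $k$ entries $\pm1$, the others zero, and $\|Wx\|^2\le k$. Let $\bar C=\theta ux^T$, where $\theta>0$ and $u$ is a unit vector orthogonal to $\bar U$. Suppose a minimizer identifies this attack.

The range of $A=L^{*T}$ is then an $r$-dimensional subspace of the range of $W$. By (18), $n\lambda^2\ge\|P_AW\|_F^2\ge rs_W^2$. By (2), $\|C^*\|_{1,2}\ge\theta k$. Comparison with the feasible pair $(M,0)$ gives
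$$\theta k\,s_W\sqrt{r/n}\le\lambda\theta k\le\|\bar L\|_*+\theta\sqrt k.$$
Since $k>n/(rs_W^2)$, this fails for a large $\theta$ that does not depend on $\lambda$. ∎

### H. Proof of Theorem 3

The padded problem is noiseless, with clean part $\tilde L=[\bar L+N\ \ \eta I_t]$ and the same $\sigma_m$. For all $y\in\mathbb C^p$ and $z\in\mathbb C^t$,
$$\|y-\bar L^Tz\|\le\|y-(\bar L+N)^Tz\|+\eta\|z\|\le\sqrt2\,\|(y,0)-\tilde L^Tz\|.\tag{20}$$
For $y\in\mathcal W_{\mathcal T}$, the left side is at least $\sqrt\nu\|y\|$ by (5). So the padded problem satisfies the first part of (5) with $\nu/2$.

Choose $S$ so that $\tilde L^TS$ is an orthonormal basis of the range of $\tilde L^T$. Then $\|S\|\le1/\eta$, and (20) with $y=0$ gives $\|\bar L^TS\|\le\sqrt2$. Hence
$$\|P_{\mathcal T}(\bar L+N)^TS\|_F\le\sqrt{2\tilde r}+1\le\sqrt{3\tilde r+3}.$$
Theorem 1 therefore applies to the padded problem.

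Let $z$ be a unit vector with $\bar L^Tz=0$. Then $\|\tilde L^Tz\|\le\sqrt2\,\eta$, and (10) gives $\|L^{*T}z\|\le49\sqrt{\gamma'}\,\eta/\nu$. Also
$$\|W(C^*-\bar C)^Tz\|=\|(N-L^*)^Tz\|\le\eta',$$
and $(C^*-\bar C)^Tz$ is $m$-sparse. This proves the first two bounds.

Finally, (F1) gives $\|L^{*T}z\|\ge\sqrt\nu\|\bar L^Tz\|-\eta\|z\|$ for every $z$. So the $r$th singular value of $L^*$ is at least $\sqrt\nu\,s_r-\eta$. The two subspaces have equal dimension, and therefore
$$\|U^*U^{*\dagger}-\bar U\bar U^\dagger\|=\|\mathcal P_{\bar U^\perp}(U^*)\|\le\frac{\|\mathcal P_{\bar U^\perp}(L^*)\|}{\sqrt\nu\,s_r-\eta}\le\frac{\eta'}{\sqrt\nu\,s_r-\eta}.\qquad∎$$
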